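\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\omobs}{\omega_{\mathrm{obs}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Id}{Id}

\title{The number of switches in convex switching control\\ of parabolic equations with remote observation}
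\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count the switches of optimal controls for self-adjoint parabolic tracking problems with a squared $\ell^1$ penalty of weight $\alpha$. The control domains are assumed to have positive distance from the observation domain and linearly independent responses. For a prevalent set of targets and for all $\alpha>0$ simultaneously, the singular arc consists of isolated points. Only $O(1+\log_+^2(1/\alpha)+1/\eps)$ of them precede the time $T-\eps$, and all but at most one are transversal switches. For the heat equation with disjoint smooth interior control domains that do not disconnect the spatial domain, and an observation domain with interior points, we prove a matching lower bound in $\alpha$: on each fixed compact subinterval of $[0,T)$, the number of switches has exact order $\log^2(1/\alpha)$ as $\alpha\to0$.
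\end{abstract}

\section{Introduction}

In a switching control problem, several actuators are available, but only one of them may be used at a time. Clason, Rund, Kunisch and Barnard \cite{CRKB} proposed to compute such controls for a diffusion equation from the convex problem
\begin{equation}\label{eq:P}
\left\{\begin{aligned}
\min_{u\in L^2(0,T;\R^N)}\ &\frac12\norm{y-y^d}^2_{L^2(0,T;L^2(\omobs))}+\frac\alpha2\int_0^T|u(t)|_1^2\,dt,\\
\text{s.\,t.}\quad&\partial_ty-Ay=\sum_{i=1}^N\chi_{\omega_i}u_i,\qquad y(0)=y_0.
\end{aligned}\right.\tag{P}
\end{equation}
Here $A$ is an elliptic operator on $\Omega\subset\R^d$, the sets $\omega_i\subset\Omega$ are the control domains, $\omobs\subset\Omega$ is the observation domain, and $\alpha>0$. Their main structural result is a pointwise relation between an optimal control and the adjoint variable $p(t)\in\R^N$. It shows that at most one control component is active outside the \emph{singular arc} $\calS$, the set of times at which $\max_i|p_i(t)|$ is attained more than once. The control is therefore perfectly switching if $\calS$ is a null set. The result gives no information on the size of $\calS$, and the number of switches and its dependence on $\alpha$ are listed in \cite{CRKB} as open problems.

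We address these problems for self-adjoint $A$, assuming that the control domains have positive distance from $\omobs$ and produce linearly independent observations. For almost every target in the sense of prevalence, and for every $\alpha>0$, we show that
\[
\#\big(\calS\cap(0,T-\eps]\big)\le C\Big(\log_+^2\frac1\alpha+\frac1\eps\Big)+C(y^d),
\]
and that the points of $\calS$, with at most one exception, are transversal switches from one component to another. For the heat equation under a further geometric assumption, which covers the geometry of the experiments in \cite{CRKB}, we also prove a lower bound of order $\log^2(1/\alpha)$. In that case the number of switches per unit time is comparable to $\log^2(1/\alpha)$ for small $\alpha$, with constants independent of the target. The precise statement is Theorem~\ref{thm:main}.

The upper bound comes from a gap in regularity. We have $p=S^*y^d-S^*Su$, where $S$ maps controls to observations. Both terms are smooth, but the second has been smoothed twice. Derivatives of order $n\gtrsim\log(1/\alpha)$ are thus dominated by the first term, which does not involve the unknown control. For the lower bound, we show that the control is large while its low-frequency part is much smaller, which forces it to oscillate.

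We turn to earlier work. A convex relaxation for two switching controls is studied in \cite{CIK}, and a nonconvex penalty in \cite{CRK}. In \cite{BGM}, a bound on the number of switches is imposed as a constraint. Switching null controls are constructed in \cite{Zuazua,CES}, where singular arcs are excluded by the analyticity in time of the adjoint state. The closest result on the number of switches is that of Tr\"oltzsch and Wachsmuth \cite{TW}. For sparse boundary control of the one-dimensional heat equation with terminal observation, they prove, again by analyticity, that switching points can accumulate only at $T$ if the target is not attained. Christof \cite{Christof} shows that such accumulation occurs in a related bang-bang problem. Switches of time optimal controls are counted in \cite{QWY} for coupled heat equations and in \cite{DOM} for finite-dimensional systems. For \eqref{eq:P}, analyticity is not available, since the adjoint equation has the source $y^d-y$. Genericity of the bang-bang property under linear perturbations of the objective is proved in \cite{DW}. That result concerns the values of the control almost everywhere and does not count switches.

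Several of our tools are classical. Counting zeros by Rolle's theorem and bounds on high derivatives goes back to Bang; see \cite{NSV,Sodin}. Remez inequalities for smooth functions are obtained by Taylor approximation in \cite{Yomdin}. Testing against a polynomial with the same sign changes is the standard proof of the Sturm--Hurwitz theorem; see \cite{EN}, and \cite{Steinerberger} for a quantitative version of that theorem. Covering the exceptional set of a monotone operator by Lipschitz surfaces is an idea found in \cite{Zajicek}.

Section~\ref{sec:setting} recalls the optimality system and states the main theorem. Section~\ref{sec:smoothing} quantifies the gap in regularity and identifies a prevalent class of targets. Section~\ref{sec:switching} proves the upper bound, transversality and the lower bound, and then discusses the restrictions in the theorem.

\section{Optimality system and main result}\label{sec:setting}

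Let $\Omega$ be a bounded Lipschitz domain and $A=\operatorname{div}(a\nabla\,\cdot\,)$ with homogeneous Dirichlet or Neumann conditions, where $a$ is real, symmetric, bounded, measurable and uniformly positive definite. Then $A$ is self-adjoint and nonpositive on $L^2(\Omega)$. Let $N\ge2$ and $y_0\in L^2(\Omega)$, and let $\omega_i$ and $\omobs$ be measurable with positive measure. We set $H:=L^2(\omobs)$, $Y:=L^2(0,T;H)$ and $Bv:=\sum_iv_i\chi_{\omega_i}$, and define $k(t):\R^N\to H$ by
\[
k(t)v:=(e^{tA}Bv)|_{\omobs}\quad(t>0),\qquad k(t):=0\quad(t\le0).
\]
We assume throughout:
\begin{enumerate}
\item[(A1)] $\dist(\omega_i,\omobs)>0$ for all $i$.
\item[(A2)] $k(\cdot)v\not\equiv0$ for all $v\in\R^N\setminus\{0\}$.
\end{enumerate}
By expansion in eigenfunctions and elliptic unique continuation, (A2) holds if $a$ is Lipschitz, $\omobs$ has an interior point, and the $\chi_{\omega_i}$ are linearly independent. For the lower bound only, we use:
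\begin{enumerate}
\item[(A3)] $A=\Delta$, and $\omobs$ has an interior point. Each $\omega_i$ is a $C^2$ domain or an open convex polytope. The closures $\overline\omega_i$ are pairwise disjoint subsets of $\Omega$, and $\Omega\setminus\bigcup_i\overline\omega_i$ is connected.
\end{enumerate}

We say that a property holds for \emph{almost every target} if it holds on a Borel set that contains $y^\flat+\xi$ with probability one for \emph{every} $y^\flat\in Y$. Here $\xi$ is a fixed random function, constructed in Section~\ref{sec:targets}, whose law has compact support in $C^\infty([0,T];H)$. The property is then prevalent in the sense of \cite{HSY}, both in $Y$ and in $C^\infty([0,T];H)$. In particular, it holds on a dense subset of each of these spaces.

Since this notion is invariant under translations, we may subtract the free evolution from $y^d$ and take $y_0=0$. With controls extended by zero, the control-to-observation operator and its adjoint are
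\[
Su=(k*u)|_{(0,T)},\qquad(S^*z)(t)=\int_0^Tk(s-t)^*z(s)\,ds .
\]
From now on, $y$ denotes the target $y^d$. Norms of controls and targets without subscript are $L^2$ norms. We use the following result from \cite[Sections 2 and 3.1]{CRKB}.

\begin{proposition}\label{prop:os}
Problem \eqref{eq:P} has a minimizer. Let $u$ be a minimizer, $z:=y-Su$ and $p:=S^*z$. Then for almost every $t$,
\begin{equation}\label{eq:os}
\alpha u(t)\in\partial\big(\tfrac12|\cdot|_\infty^2\big)(p(t))=\operatorname{co}\{p_i(t)e_i:i\in\calA(t)\},\qquad\calA(t):=\{i:|p_i(t)|=|p(t)|_\infty\}.
\end{equation}
\end{proposition}

By strict convexity of the tracking term, $z$ and $p$ are determined by $(y,\alpha)$. Comparison with the zero control gives
\begin{equation}\label{eq:apriori}
\norm z\le\norm y,\qquad\norm{Su}\le2\norm y,\qquad\norm u\le\alpha^{-1/2}\norm y .
\end{equation}
We will see that $p\in C^\infty([0,T];\R^N)$. The singular arc is $\calS_\alpha:=\{t\in(0,T):\#\calA(t)>1\}$. We call $t\in\calS_\alpha$ a \emph{transversal switching point} if $\calA(t)=\{i,j\}$ has two elements, $p_i(t)\ne0$, and $|p_i|-|p_j|$ has a nonzero derivative at $t$. By \eqref{eq:os}, one of $u_i,u_j$ is then the only nonzero component just before $t$, and the other is the only one just after $t$. The set of these points is denoted by $\calT_\alpha$.

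\begin{theorem}\label{thm:main}
Assume (A1) and (A2). There are $c,C>0$, independent of the target, such that the following holds for almost every target $y$.
\begin{enumerate}[(i)]
\item For every $\alpha>0$, the minimizer of \eqref{eq:P} is unique and perfectly switching. There is a constant $C(y)$ such that
\[
\#\big(\calS_\alpha\cap(0,T-\eps]\big)\le C\Big(\log_+^2\frac1\alpha+\frac1\eps\Big)+C(y)\qquad\text{for all }\alpha>0,\ \eps\in(0,T).
\]
\item For every $\alpha>0$, the set $\calS_\alpha\setminus\calT_\alpha$ has at most one element.
\item If (A3) holds, there is $\alpha_0(y)\in(0,1)$ such that for $\alpha<\alpha_0(y)$, $L:=\lceil\log(1/\alpha)\rceil$, and every interval $J\subset[0,T-C/L]$ with $|J|\ge C/L$,
\[
c\,|J|\,L^2\le\#(\calT_\alpha\cap J)\le\#(\calS_\alpha\cap J)\le C\,|J|\,L^2 .
\]
\end{enumerate}
Moreover, for each fixed $\alpha>0$, we have $\calS_\alpha=\calT_\alpha$ for almost every target.
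\end{theorem}

In the proofs, $c$ and $C$ may change from line to line. Unless stated otherwise, they depend only on $\Omega$, $A$, $T$, the $\omega_i$ and $\omobs$. We put
\[
V:=\{e_i\pm e_j:i<j\},\qquad f_v:=v\cdot p\quad(v\in V).
\]
Since $p_i^2-p_j^2=f_{e_i+e_j}f_{e_i-e_j}$, each point of $\calS_\alpha$ is a zero of some $f_v$. Where no $f_v$ vanishes, their signs determine the active component.

\section{Smoothing estimates}\label{sec:smoothing}

\subsection{Kernel}

The first lemma follows from Davies' exponential weight method \cite{Davies}.

\begin{lemma}\label{lem:kernel}
The kernel $k$ is smooth on $\R$ and analytic on $(0,\infty)$. For $n\ge0$ and $t>0$, with $0^0:=1$,
\begin{equation}\label{eq:kernel}
\norm{k^{(n)}(t)}\le C\,n!\,(2/t)^n,\qquad\norm{k^{(n)}(t)}\le C(Cn)^{2n}.
\end{equation}
\end{lemma}

\begin{proof}
Let $|\theta|\le\pi/6$, $w(r):=e^{re^{\mathrm i\theta}A}Bv$, and $\varphi:=\lambda\dist(\cdot,\bigcup_i\omega_i)$ with $\lambda>0$. With $X^2:=\int_\Omega e^{2\varphi}a\nabla w\cdot\nabla\bar w$, testing the equation with $e^{2\varphi}\bar w$ gives
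\[
\frac d{dr}\norm{e^\varphi w}^2\le-2\cos\theta\,X^2+C\lambda X\norm{e^\varphi w}\le C\lambda^2\norm{e^\varphi w}^2 .
\]
By (A1), $\norm{w(r)}_H\le Ce^{-c\lambda+C\lambda^2r}|v|$. Minimizing over $\lambda$ shows that the holomorphic extension of $k$ satisfies $\norm{k(\zeta)}\le Ce^{-c/|\zeta|}$ for $|\arg\zeta|\le\pi/6$. Cauchy's estimate on $|\zeta-t|\le t/2$ yields $\norm{k^{(n)}(t)}\le Cn!(2/t)^ne^{-c/t}$. All claims follow, using $t^{-n}e^{-c/t}\le(n/c)^n$.
\end{proof}

For $v\in V$ and $n\ge1$, let $M_n=M_n(v):=\norm{k^{(n)}v}_{L^2(\R;H)}$. The Laplace transform of $k$ is
\[
G(s)v=\big((s-A)^{-1}Bv\big)|_{\omobs},
\]
and the right-hand side is holomorphic on $\C\setminus(-\infty,0]$.

\begin{lemma}\label{lem:M}
For $v\in V$ and $n\ge1$, we have $(cn)^{2n}\le M_n\le(Cn)^{2n}$ and $cn^2\le M_{n+1}/M_n\le Cn^2$.
\end{lemma}

\begin{proof}
The upper bound on $M_n$ follows from the second estimate in \eqref{eq:kernel} on $(0,1)$ and the first on $(1,\infty)$. Also $M_n>0$, since otherwise $kv$ would be a polynomial vanishing for $t\le0$, contrary to (A2).

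Choose $g\in H$ such that $\Psi(\zeta):=\ip{G((1+\zeta)^2)v}{g}$ is not identically zero on $\{\Re\zeta>0\}$. For $\Re\lambda>1$ and real $m$, we have $|\lambda^2+m^2|=|\lambda+\mathrm im||\lambda-\mathrm im|\ge1$. By the spectral theorem $\Psi$ is bounded, and we scale $g$ so that $|\Psi|\le1$. Fix $x_0>0$ with $\Psi(x_0)\ne0$. Let $\varpi$ be the harmonic measure of $[1,2]$ in $\{\Re\zeta>0\}\setminus[1,2]$. Hopf's lemma gives $\varpi(x)\ge cx$ for small $x>0$. The two-constants theorem \cite{Ransford}, in this domain dilated by the factor $n$, gives for large $n$
\[
\log|\Psi(x_0)|\le\varpi(x_0/n)\log\max_{[n,2n]}|\Psi|\le\frac{cx_0}n\log\max_{[n,2n]}|\Psi| .
\]
Hence $\norm{G(s)v}\ge e^{-Cn}$ for some real $s\ge n^2$. Since $s^nG(s)v=\int_0^\infty e^{-st}k^{(n)}(t)v\,dt$, the Cauchy--Schwarz inequality yields $M_n\ge n^{2n}e^{-Cn}$.

By Plancherel's theorem, $(M_n)$ is log-convex, so $q_n:=M_{n+1}/M_n$ is nondecreasing. Thus $M_{n+1}/M_1\le q_n^n\le M_{2n}/M_n$, which gives the bounds on $q_n$.
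\end{proof}

Let $\kappa_{n,t,v}:=k^{(n)}(\cdot-t)v|_{[0,T]}\in C^\infty([0,T];H)$. Then $v\cdot(S^*z)^{(n)}(t)=(-1)^n\ip{\kappa_{n,t,v}}z$. By \eqref{eq:apriori} and Lemma~\ref{lem:M},
\begin{equation}\label{eq:f2n}
\max_{[0,T]}|f_v^{(2n)}|\le M_{2n}\norm y\le(Cn^2)^nM_n\norm y .
\end{equation}
For general $z$, the $n$th derivative of $v\cdot S^*z$ can be as large as $\norm{\kappa_{n,t,v}}\norm z$. The next lemma shows an exponential gain for $z$ in the range of $S$.

\begin{lemma}\label{lem:gap}
There are $\delta\in(0,1)$, $\Lambda\ge1$ and $n_1$ such that the following holds for $n\ge n_1$, $v\in V$ and all $u\in L^2(0,T;\R^N)$.
\begin{enumerate}[(a)]
\item If $0\le t\le T-\Lambda/n$, then $\norm{\kappa_{n,t,v}}\ge M_n/2$ and $|\ip{\kappa_{n,t,v}}{Su}|\le e^{-2\delta n}M_n\norm u$.
\item If $0\le t<t+\ell\le T$ and $u=0$ on $(t-\ell,t+\ell)$, then $|\ip{\kappa_{n,t,v}}{Su}|\le\big(C/(n\ell)\big)^nM_n\norm u$.
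\end{enumerate}
\end{lemma}

\begin{proof}
Let $w:=k*u$. All derivatives of $k$ vanish at $0$, so for $m\le n$ and $\tau>0$,
\begin{equation}\label{eq:parts}
\begin{aligned}
\int_0^\tau\ip{k^{(n)}(r)v}{w(t+r)}\,dr&=\sum_{l=0}^{m-1}(-1)^l\ip{k^{(n-1-l)}(\tau)v}{w^{(l)}(t+\tau)}\\
&\quad+(-1)^m\int_0^\tau\ip{k^{(n-m)}(r)v}{w^{(m)}(t+r)}\,dr .
\end{aligned}
\end{equation}

(a) Take $\tau=T-t\ge\Lambda/n$ and $m=\lfloor\theta n\rfloor$ with $0<\theta\le1/2$. By \eqref{eq:kernel}, $\norm{w^{(l)}}_{L^\infty(0,T;H)}\le C(Cl)^{2l}\norm u$. By Lemma~\ref{lem:M}, $M_{n-m}\le(C/n^2)^mM_n$. The last integral in \eqref{eq:parts} is therefore at most $C(C\theta)^{2m}M_n\norm u$ in modulus. We fix $\theta$ so small that this is at most $Ce^{-2\theta n}M_n\norm u$.

In the sum, $j:=n-1-l\ge n/2$ and $\norm{k^{(j)}(\tau)v}\le C(2n^2/\Lambda)^j$. Hence the sum is bounded by
\[
C^nn^{2n}\Lambda^{-n/2}\norm u\le(C\Lambda^{-1/2})^nM_n\norm u .
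\]
For large $\Lambda$ and $n$, the second claim follows with $\delta:=\theta/2$. For the first, \eqref{eq:kernel} gives $\norm{k^{(n)}v}_{L^2(\tau,\infty;H)}\le C(2n^2/\Lambda)^n$, which is at most $M_n/2$ if $\Lambda$ is large.

(b) On $[t,t+\ell]$, the function $w$ depends only on the values of $u$ before $t-\ell$. Thus $\norm{w^{(l)}}\le Cl!(2/\ell)^l\norm u$ there. With $\tau=\ell$ and $m=n$, the right-hand side of \eqref{eq:parts} is bounded by $Cn!(2/\ell)^n\norm u$. By \eqref{eq:kernel}, the same bound holds for the remaining integral over $(\ell,T-t)$. It remains to use $M_n\ge(cn)^{2n}$.
\end{proof}

\subsection{Nondegenerate targets}\label{sec:targets}

Let $\Gamma_n:=n^{-2}\mathbb Z\cap[0,T-\Lambda/n]$. We call $y\in Y$ \emph{nondegenerate} if, for all sufficiently large $n$,
\begin{equation}\label{eq:nondeg}
|\ip{\kappa_{n,t,v}}y|\ge e^{-\delta n}M_n(v)\qquad\text{for all }t\in\Gamma_n,\ v\in V .
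\end{equation}
This condition defines a Borel set and involves neither $\alpha$ nor the optimal control.

We now construct $\xi$. Let $(\psi_m)$ be an enumeration of the functions
\[
e^{-\delta n/2}\kappa_{n,t,v}/M_n(v),\qquad n\ge n_1,\ t\in\Gamma_n,\ v\in V,
\]
together with a sequence in $C^\infty([0,T];H)$ that has dense span in $Y$ and whose $j$th member has $H^j(0,T;H)$ norm at most $2^{-j}$. There are $O(n^2)$ functions of level $n$, and $\norm{\partial_s^l\kappa_{n,t,v}}\le M_{n+l}\le C_ln^{2l}M_n$. Hence $\sum_m\norm{\psi_m}_{H^l(0,T;H)}<\infty$ for each $l$. We set
\[
\xi:=\sum_mX_m\psi_m,\qquad X_m\text{ independent and uniformly distributed on }[-1,1].
\]
The law of $\xi$ has compact support in $C^\infty([0,T];H)$.

\begin{proposition}\label{prop:prevalent}
\begin{enumerate}[(a)]
\item Almost every target is nondegenerate.
\item Let $E\ne\{0\}$ be a finite-dimensional subspace of $\operatorname{span}\{\psi_m\}$. If a Borel set meets each translate of $E$ in a Lebesgue null set of that translate, then almost every target lies outside it.
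\end{enumerate}
\end{proposition}

\begin{proof}
(a) Fix $y^\flat$ and $(n,t,v)$, and let $X_m$ be the corresponding coefficient. Conditionally on the other coefficients, $\ip{\kappa_{n,t,v}}{y^\flat+\xi}$ is affine in $X_m$. By Lemma~\ref{lem:gap}(a), its slope is at least $e^{-\delta n/2}M_n/4$. The inequality in \eqref{eq:nondeg} thus fails with probability at most $4e^{-\delta n/2}$. These probabilities are summable over $(n,t,v)$, and the Borel--Cantelli lemma applies.

(b) Choose $m$ with $E\subset E':=\operatorname{span}\{\psi_1,\dots,\psi_m\}$. By Fubini's theorem, the set is null in each translate of $E'$. The law of $\sum_{j\le m}X_j\psi_j$ is absolutely continuous on $E'$, so it suffices to condition on $(X_j)_{j>m}$.
\end{proof}

\section{Switching points}\label{sec:switching}

\subsection{Upper bound}

\begin{proposition}\label{prop:upper}
Let $y$ be nondegenerate. There is $n_0=n_0(y)$ with the following property. If $\alpha>0$ and
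\[
n\ge n_\alpha:=n_0+\lceil\delta^{-1}\log_+(1/\alpha)\rceil,
\]
then each $f_v$ has at most $Cn(1+n|J|)$ zeros, counted with multiplicity, in any interval $J\subset[0,T-\Lambda/n]$. Consequently, Theorem~\ref{thm:main}(i) and the upper bound in Theorem~\ref{thm:main}(iii) hold for $y$.
\end{proposition}

\begin{proof}
Take $n_0\ge n_1$ so large that \eqref{eq:nondeg} holds for $n\ge n_0$ and $e^{\delta n_0}>2\norm y$. For $n\ge n_\alpha$, \eqref{eq:apriori} gives $\norm u\le\frac12e^{\delta n}$. By Lemma~\ref{lem:gap}(a),
\begin{equation}\label{eq:fn}
|f_v^{(n)}(t)|\ge|\ip{\kappa_{n,t,v}}y|-|\ip{\kappa_{n,t,v}}{Su}|\ge\tfrac12e^{-\delta n}M_n\qquad(t\in\Gamma_n).
\end{equation}
Let $I\subset[0,T-\Lambda/n]$ be a closed interval of length $h/n$, and suppose that $f_v$ has at least $2n$ zeros in $I$. By Rolle's theorem, $f_v^{(n)}$ has at least $n$ zeros in $I$. The error formula for Hermite interpolation and \eqref{eq:f2n} give
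\[
\max_I|f_v^{(n)}|\le\frac{|I|^n}{n!}\max_I|f_v^{(2n)}|\le(Ch)^nM_n\norm y .
\]
Fix $h$ with $Ch\le e^{-2\delta}$, and enlarge $n_0$ so that $n_0\ge1/h$ and $n_0T\ge\Lambda+h$. Then $I$ meets $\Gamma_n$, and the last estimate contradicts \eqref{eq:fn}. Covering $J$ by such intervals proves the first claim.

With $n=n_\alpha$, we find at most $Cn_\alpha^2$ zeros in $[0,T-\Lambda/n_\alpha]$. For $n=2^ln_\alpha$ with $l\ge1$, there are at most $Cn$ zeros in $[T-2\Lambda/n,T-\Lambda/n]$. To cover $[0,T-\eps]$, only values $n<2\Lambda/\eps$ are needed, and their sum is at most $4\Lambda/\eps$. This proves the estimate in (i). In particular, $\calS_\alpha$ is countable, so \eqref{eq:os} determines $u$ almost everywhere, with at most one nonzero component. Finally, $L\le n_\alpha\le2L/\delta$ for small $\alpha$, which gives the upper bound in (iii).
\end{proof}

\subsection{Transversality}

Let $F:=\prod_{v\in V}f_v$. We call $t\in[0,T)$ \emph{critical} if it is a multiple zero of $F$. At a noncritical point of $\calS_\alpha$, exactly one $f_v$ vanishes, say with $v=e_i\pm e_j$, and its zero is simple. Then $\calA(t)=\{i,j\}$ and $p_i(t)\ne0$, so $t\in\calT_\alpha$. Theorem~\ref{thm:main}(ii) and the last assertion of that theorem therefore follow from the next result.

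\begin{proposition}\label{prop:trans}
For almost every target and all $\alpha>0$, there is at most one critical point. For each fixed $\alpha>0$ and almost every target, there is none.
\end{proposition}

\begin{proof}
Let $(y,\alpha)$ and $(\tilde y,\tilde\alpha)$ be two pairs of data. Monotonicity of the subdifferential in \eqref{eq:os} gives $\ip{\alpha(y-z)-\tilde\alpha(\tilde y-\tilde z)}{z-\tilde z}\ge0$. Hence
\begin{equation}\label{eq:mono}
\norm{z-\tilde z}^2\le\ip{y-\tilde y}{z-\tilde z}+2\alpha^{-1}\norm{\tilde y}\,|\alpha-\tilde\alpha|\,\norm{z-\tilde z}.
\end{equation}
In particular, $z\in Y$ and $p\in C^m([0,T];\R^N)$ are locally Lipschitz functions of $(y,\alpha)$, for every $m$.

Let $r\in\{1,2\}$. For rational $T'\in(0,T)$ and integers $b,b'$, let $\calC$ be the set of pairs $(y,\alpha)$ for which $F$ has exactly $b$ distinct zeros in $[0,T']$, of total multiplicity $b'$, and at least $r$ critical points in $[0,T')$. By Proposition~\ref{prop:upper}, these countably many sets cover all pairs with nondegenerate target and at least $r$ critical points. Fix $(y^\circ,\alpha^\circ)\in\calC$. In the rest of the proof, constants may depend on this pair and on $T'$, and $(y,\alpha)$, $(\tilde y,\tilde\alpha)$ belong to a small neighborhood of it in $\calC$.

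\emph{Step 1: The zeros move in a Lipschitz way.} Let $t_1,\dots,t_b$ be the zeros of $F^\circ$ in $[0,T']$, and let $m_{l,v}\ge0$ be the order of vanishing of $f_v^\circ$ at $t_l$. Choose disjoint intervals $I_l\ni t_l$, relatively open in $[0,T']$, on which the derivative of $f_v^\circ$ of order $m_{l,v}$ is bounded away from zero for all $v$. For nearby data the same holds uniformly for $f_v$, and $f_v$ has the strict sign of $f_v^\circ$ on $[0,T']\setminus\bigcup_lI_l$.

By Rolle's theorem, $f_v$ has at most $m_{l,v}$ zeros in $I_l$, counted with multiplicity. Equality holds because the total multiplicity is $b'$. Since there are only $b$ distinct zeros, each $I_l$ contains exactly one zero $\tau_l$ of $F$, and $f_v$ vanishes there to order $m_{l,v}$.

Pick $v$ with $m:=m_{l,v}\ge1$. Then $\tau_l$ is a zero of $f_v^{(m-1)}$, whose derivative is bounded away from zero on $I_l$. Thus
\begin{equation}\label{eq:tau}
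|\tau_l-\tilde\tau_l|\le C|f_v^{(m-1)}(\tilde\tau_l)|=C|(f_v-\tilde f_v)^{(m-1)}(\tilde\tau_l)|\le C\norm{z-\tilde z}.
\end{equation}
By Taylor's formula, $f_v$ and $\tilde f_v$ have the same sign on $[0,T']$ for every $v$, except on the intervals between $\tau_l$ and $\tilde\tau_l$. Hence \eqref{eq:os} gives $\norm{u-\tilde u}_{L^1(0,T')}\le C(\norm{z-\tilde z}+|\alpha-\tilde\alpha|)$. Since $y=z+Su$ and $S$ is causal with a bounded kernel,
\begin{equation}\label{eq:causal}
\norm{y-\tilde y}_{L^2(0,T';H)}\le C\big(\norm{z-\tilde z}+|\alpha-\tilde\alpha|\big).
\end{equation}

\emph{Step 2: Each critical point constrains the residual.} Number the zeros so that $t_1<\dots<t_r<T'$ are critical. For $l\le r$, either one $f_v^\circ$ has a multiple zero at $t_l$, or two of them vanish there. In both cases there is a nonzero $w_l\in\operatorname{span}\{v:m_{l,v}\ge1\}$ with $w_l\cdot\dot p^\circ(t_l)=0$. By Step 1, $w_l\cdot p(\tau_l)=w_l\cdot\tilde p(\tilde\tau_l)=0$, and therefore
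\[
w_l\cdot(p-\tilde p)(\tau_l)=\int_{\tau_l}^{\tilde\tau_l}w_l\cdot\dot{\tilde p}(s)\,ds .
\]
As the neighborhood shrinks, $\tau_l,\tilde\tau_l\to t_l$ and the integrand tends to zero uniformly. By \eqref{eq:tau}, the right-hand side is $o(1)\norm{z-\tilde z}$. Replacing $\tau_l$ by $t_l$ on the left causes an error of the same form. Thus $\ip{\kappa_{0,t_l,w_l}}{z-\tilde z}=o(1)\norm{z-\tilde z}$.

By (A2) and analyticity, $\kappa_{0,t_l,w_l}$ vanishes on $(0,t_l)$ and on no subinterval of $(t_l,T)$. These $r$ functions are therefore linearly independent even on $(0,T')$. Let $E_0$ be their span and $\Pi$ the orthogonal projection of $Y$ onto $E_0$. For any $\eta>0$, we have shown that $\norm{\Pi(z-\tilde z)}\le\eta\norm{z-\tilde z}$ on a sufficiently small neighborhood.

\emph{Step 3: The data lie on a Lipschitz surface.} Put $\varrho:=\norm{(\Id-\Pi)(y-\tilde y)}+|\alpha-\tilde\alpha|$. By \eqref{eq:mono} and Step 2,
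\[
\norm{z-\tilde z}\le\eta\norm{\Pi(y-\tilde y)}+C\varrho .
\]
The norms of $Y$ and $L^2(0,T';H)$ are equivalent on $E_0$, so \eqref{eq:causal} gives $\norm{\Pi(y-\tilde y)}\le C(\norm{z-\tilde z}+\varrho)$. These constants do not depend on $\eta$. For small $\eta$ we conclude that
\[
\norm{\Pi(y-\tilde y)}\le C\varrho .
\]
This inequality persists on the closure $\mathcal K$ of the neighborhood, which we take to be bounded. Choose an $r$-dimensional subspace $E\subset\operatorname{span}\{\psi_m\}$ sufficiently close to $E_0$. Then, for pairs in $\mathcal K$,
\[
y-\tilde y\in E\quad\Longrightarrow\quad\norm{y-\tilde y}\le C|\alpha-\tilde\alpha| .
\]

If $r=2$, the projection of $\mathcal K$ to $Y$ is closed. It meets each translate of the plane $E$ in a Lipschitz image of a subset of $\R$, which is a null set. If $r=1$, the slice of $\mathcal K$ at a fixed $\alpha$ is closed and meets each translate of the line $E$ in at most one point. By separability, countably many sets $\mathcal K$ cover $\calC$. Proposition~\ref{prop:prevalent} completes the proof.
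\end{proof}

\subsection{Lower bound}

We first show that the optimal control is large in every time window of length comparable to $1/L$, where $L=\lceil\log(1/\alpha)\rceil$. We use three classical facts about a polynomial $Q$ of degree at most $m$; see \cite{BE,Ransford,AZ}.
\begin{itemize}
\item (Bernstein) $\max_{|\zeta|\le1}|Q(\zeta)|\le(1+\sqrt2)^m\max_{[-1,1]}|Q|$.
\item (Remez) If $Q$ is real and $|Q|\le1$ on a subset of an interval $I$ of measure at least $(1-\eta)|I|$, then $\max_I|Q|\le\big((1+\sqrt\eta)/(1-\sqrt\eta)\big)^m$.
\item (P\'olya) If $Q$ is monic and $r>0$, then $\{x\in\R:|Q(x)|<r^{\deg Q}\}$ has measure at most $4r$.
\end{itemize}

\begin{lemma}\label{lem:large}
There are $\beta,\eta,\Lambda_1>0$ with the following property. Let $y$ be nondegenerate and $\alpha$ sufficiently small, depending on $y$. Then each interval $[t-\Lambda_1/L,t+\Lambda_1/L]\subset[0,T]$ contains a set $Z$ with $|Z|\ge\eta/L$ on which $|u_i|\ge e^{\beta L}$ for some fixed index $i$.
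\end{lemma}

\begin{proof}
We have $e^{L-1}<1/\alpha\le e^L$, and $\norm u\le e^L$ for small $\alpha$. Fix $v\in V$.

\emph{Step 1.} There are $h\in(0,1)$ and $C_1>0$ such that, for $n$ large depending on $y$ and $I:=[t'-h/n,t'+h/n]\subset[0,T]$,
\begin{equation}\label{eq:interp}
|f_v^{(n)}(t')|\ge\tfrac12e^{-\delta n}M_n\quad\Longrightarrow\quad\max_I|p|_\infty\ge e^{-C_1n}.
\end{equation}
Indeed, let $Q$ be the Taylor polynomial of $f_v$ at $t'$ of degree $2n-1$. By \eqref{eq:f2n}, $\max_I|f_v-Q|\le(Ch^2/n^2)^nM_n\norm y$. The estimates of Bernstein and Cauchy give
\[
|f_v^{(n)}(t')|=|Q^{(n)}(t')|\le\Big(\frac{6n^2}h\Big)^n\max_I|Q|\le\Big(\frac{6n^2}h\Big)^n\max_I|f_v|+(Ch)^nM_n\norm y .
\]
If $Ch\le e^{-2\delta}$, the last term is at most $\frac14e^{-\delta n}M_n$ for large $n$. Now \eqref{eq:interp} follows from $M_n\ge(cn)^{2n}$ and $|f_v|\le2|p|_\infty$.

\emph{Step 2.} Set $\theta:=1/(2C_1+2)$ and $n:=\lfloor\theta L\rfloor$, so that $L\le2n/\theta$ for large $L$. With $C$ from Lemma~\ref{lem:gap}(b), choose $\Lambda_2\ge\Lambda$ such that $C/\Lambda_2\le e^{-2/\theta-2}$, and put $\ell:=\Lambda_2/n$. If $\Lambda_1$ is large enough, there is $t'\in\Gamma_n$ such that $[t'-2\ell,t'+2\ell]$ lies in the given interval.

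Suppose that $|p|_\infty/\alpha\le e^{\delta n/2}$ on $(t'-\ell,t'+\ell)$. By \eqref{eq:os}, the restriction of $u$ to this interval has norm at most $\sqrt Te^{\delta n/2}$. We apply Lemma~\ref{lem:gap}(a) to this restriction and Lemma~\ref{lem:gap}(b) to the rest of $u$. With \eqref{eq:nondeg}, this gives
\[
|f_v^{(n)}(t')|\ge\big(e^{-\delta n}-\sqrt Te^{-3\delta n/2}-e^{-2n}\big)M_n\ge\tfrac12e^{-\delta n}M_n .
\]
Then \eqref{eq:interp} yields $\max_I|p|_\infty/\alpha\ge e^{L-1-C_1n}\ge e^n$, a contradiction. Hence, with $\beta:=\delta\theta/8$, there are $t_0\in(t'-\ell,t'+\ell)$ and $j$ such that $|p_j(t_0)|/\alpha\ge e^{\delta n/2}\ge e^{2\beta L}$.

\emph{Step 3.} Let $I_0:=[t_0-h'/L,t_0+h'/L]$ with $h'\in(0,1)$, and let $Q$ be the Taylor polynomial of $p_j/\alpha$ at $t_0$ of degree $L-1$. By \eqref{eq:kernel},
\[
\max_{I_0}|p_j/\alpha-Q|\le e^L\frac{(h'/L)^L}{L!}\,C(CL)^{2L}\norm y\le(Ch')^L\norm y\le1
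\]
for a small fixed $h'$ and large $L$. Choose $\eta_0\in(0,1)$ with $(1+\sqrt{\eta_0})/(1-\sqrt{\eta_0})\le e^{\beta/2}$. If the subset of $I_0$ where $|p_j|/\alpha\ge e^{\beta L}$ had measure less than $\eta_0|I_0|$, the Remez inequality would give
\[
e^{2\beta L}\le|Q(t_0)|\le(e^{\beta L}+1)e^{\beta L/2},
\]
which is false for large $L$. Almost everywhere on this subset, the active component of $u$ has modulus $|p|_\infty/\alpha\ge e^{\beta L}$. The lemma follows with $\eta:=2\eta_0h'/N$.
\end{proof}

Next we show that low frequencies of any control can be recovered from its observation. This is the only place where (A3) enters. The added variable in the proof is a standard device; compare \cite{LR}.

\begin{lemma}\label{lem:inverse}
Assume (A3). There is $\sigma\ge1$ such that for each $\rho>\sqrt\sigma$, there is a holomorphic family $R(s):H\to\C^N$ near the rectangle
\[
\mathcal R_\rho:=\{s:\sigma\le\Re s\le\rho^2,\ |\Im s|\le\rho^2\}
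\]
with $R(s)G(s)=\Id$ and $\norm{R(s)}\le e^{C\rho}$ on $\mathcal R_\rho$.
\end{lemma}

\begin{proof}
All spaces are complexified. Let $\lambda:=\sqrt s$ and $w:=(s-\Delta)^{-1}Bv$ with $v\in\C^N$. Then $|\arg\lambda|\le\pi/4$, $|\lambda|\le2\rho$ and $\norm w\le C|v|$.

\emph{Step 1: Recovering $v$ from $w$ outside the control domains.} For each $i$, there are a unit vector $\nu_i$ and constants $c_i,b_i>0$ such that, with $d_i:=\sup_{\omega_i}\nu_i\cdot x$,
\[
\mu_i(r):=|\{x\in\omega_i:\nu_i\cdot x>d_i-r\}|\sim c_ir^{b_i}\qquad(r\to0^+).
\]
For a polytope, choose $\nu_i$ exposing a vertex; then $b_i=d$. For a $C^2$ domain, choose the normal at a boundary point farthest from the origin. This point is the only maximizer of $\nu_i\cdot x$, and all principal curvatures there are positive, so $b_i=(d+1)/2$. Consequently,
\[
m_i(\lambda):=\int_{\omega_i}e^{\lambda\nu_i\cdot x}\,dx=\lambda e^{\lambda d_i}\int_0^\infty e^{-\lambda r}\mu_i(r)\,dr\sim c_i\Gamma(b_i+1)e^{\lambda d_i}\lambda^{-b_i}
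\]
as $|\lambda|\to\infty$, uniformly in $|\arg\lambda|\le\pi/4$. For a sufficiently large fixed $\sigma$, we get $|m_i(\lambda)|\ge e^{-C\rho}$ on $\mathcal R_\rho$.

Take $\zeta_i\in C_c^\infty(\Omega)$ equal to one near $\overline\omega_i$ and zero near the other $\overline\omega_j$. Testing the equation for $w$ gives
\[
v_i\,m_i(\lambda)=\int_\Omega w\,(s-\Delta)\big(\zeta_ie^{\lambda\nu_i\cdot x}\big)\,dx .
\]
The integrand is supported in $K:=\bigcup_i\operatorname{supp}\nabla\zeta_i$, a compact subset of $\Omega':=\Omega\setminus\bigcup_i\overline\omega_i$. Thus $v=P(s)(w|_K)$ with a holomorphic family $P(s):L^2(K)\to\C^N$ of norm at most $e^{C\rho}$.

\emph{Step 2: Recovering $w|_K$ approximately.} Let $\mathcal X$ be the Hilbert space of square-integrable harmonic functions on the connected open set $\Omega'\times(-1,1)$, and let $O\subset\omobs$ be a ball. Define $R_0W:=W|_{O\times(-1,1)}$ and $R_1W:=W(\cdot,0)|_K$ on $\mathcal X$, both with values in $L^2$. The three-sphere inequality along chains of balls \cite{ARRV} and the mean value property give $\vartheta\in(0,1)$ such that
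\[
\norm{R_1W}\le C\norm{R_0W}^\vartheta\norm W^{1-\vartheta}\qquad(W\in\mathcal X).
\]
For $\eps>0$, the operator $R_\eps:=R_1(R_0^*R_0+\eps^2)^{-1}R_0^*$ has norm at most $C/\eps$. The function $W_\eps:=\eps^2(R_0^*R_0+\eps^2)^{-1}W$ satisfies $\norm{W_\eps}\le\norm W$ and $\norm{R_0W_\eps}\le\eps\norm W$. Therefore
\[
\norm{R_1W-R_\eps R_0W}=\norm{R_1W_\eps}\le C\eps^\vartheta\norm W .
\]

We apply this to $W(x,x'):=w(x)\cos(\lambda x')$, which lies in $\mathcal X$ and has norm at most $e^{C\rho}|v|$. Here $R_1W=w|_K$ and $R_0W=P_0(s)G(s)v$, where $(P_0(s)g)(x,x'):=g(x)\cos(\lambda x')$ for $x\in O$. The holomorphic family $\tilde R(s):=P(s)R_\eps P_0(s)$ thus satisfies
\[
\norm{\Id-\tilde R(s)G(s)}\le e^{C\rho}\eps^\vartheta,\qquad\norm{\tilde R(s)}\le e^{C\rho}/\eps .
\]
Take $\eps=e^{-C'\rho}$ with a fixed $C'$ so large that the first bound is at most $1/2$, and set $R:=(\tilde RG)^{-1}\tilde R$.
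\end{proof}

\begin{lemma}\label{lem:moment}
Assume (A3). For all $\rho>\sqrt\sigma$, $m\ge2$, $\phi\in H_0^m(0,T)$, $u\in L^2(0,T;\R^N)$ and $1\le i\le N$,
\[
\Big|\int_0^Tu_i\phi\,dt\Big|\le e^{C\rho}\Big(\norm{Su}\,\norm\phi_{L^1}+\rho^{-2m}\norm u\,\norm{\phi^{(m)}}_{L^1}\Big),
\]
with $C$ independent of $m$.
\end{lemma}

\begin{proof}
Denote Laplace transforms by a hat, and let $\Phi(s):=\int_0^Te^{st}\phi(t)\,dt$. For $\Re s>0$ and $l\in\{0,m\}$, we have $|\Phi(s)|\le e^{T\Re s}|s|^{-l}\norm{\phi^{(l)}}_{L^1}$. Parseval's identity reads
\[
\int_0^Tu_i\phi\,dt=\frac1{2\pi\mathrm i}\int_{\Re s=\sigma}\hat u_i(s)\Phi(s)\,ds .
\]
The part $|\Im s|>\rho^2$ contributes at most $C\rho^{2-2m}\norm u\norm{\phi^{(m)}}_{L^1}$.

Split $k*u=w_1+w_2$ into its parts on $(0,T)$ and $(T,\infty)$. Since $k$ is bounded, we have on $\mathcal R_\rho$
\[
\hat u=R\hat w_1+R\hat w_2,\qquad\norm{\hat w_1(s)}\le C\norm{Su},\qquad\norm{\hat w_2(s)}\le Ce^{-T\Re s}\norm u .
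\]
The term $R\hat w_1$ contributes at most $e^{C\rho}\norm{Su}\norm\phi_{L^1}$. For $R\hat w_2$, we move the path from the left side of $\mathcal R_\rho$ to the other three sides. There $|s|\ge\rho^2$, and the factors $e^{\pm T\Re s}$ cancel. This term therefore contributes at most $e^{C\rho}\rho^{-2m}\norm u\norm{\phi^{(m)}}_{L^1}$.
\end{proof}

\begin{proposition}\label{prop:lower}
Assume (A3). There are $D,\gamma>0$ such that, for each nondegenerate $y$ and all $\alpha$ sufficiently small depending on $y$, every interval $I=(t-D/L,t+D/L)\subset(0,T)$ contains at least $\gamma L$ points of $\calS_\alpha$.
\end{proposition}

\begin{proof}
Let $\beta,\eta,\Lambda_1$ be as in Lemma~\ref{lem:large}. Fix $\theta>0$ so that $\rho:=\theta L$ satisfies $e^{C\rho}\le e^{\beta L/4}$, with $C$ from Lemma~\ref{lem:moment}. Then fix
\[
D\ge\max\{2\Lambda_1,\ \eta,\ 15e\theta^{-2}\}\qquad\text{with}\qquad1-\Lambda_1^2/D^2\ge e^{-\beta/4}.
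\]
Let $i$ and $Z\subset[t-\Lambda_1/L,t+\Lambda_1/L]$ be given by Lemma~\ref{lem:large}, and put $m:=\#(\calS_\alpha\cap I)$. We may assume $m\le L$.

On each component of $I\setminus\calS_\alpha$, the active index is constant and the corresponding component of $p$ does not vanish. Hence $u_i$ is either zero or of constant sign there. In the variable $x:=(s-t)L/D\in(-1,1)$, there is thus a monic polynomial $q$ of degree at most $m$, with all zeros in $(-1,1)$, such that $q(x)u_i(s)$ does not change sign on $I$. Define
\[
\phi(s):=(1-x^2)^Lq(x)\quad\text{on }I,\qquad\phi:=0\quad\text{elsewhere}.
\]
Then $\phi\in H_0^L(0,T)$ and $|\phi|\le2^m$. For complex $|x|\le2$, the polynomial $(1-x^2)^Lq(x)$ is bounded by $15^L$. Cauchy's estimate gives $|\phi^{(L)}|\le(15L^2/D)^L\le e^{-L}\rho^{2L}$. By Lemma~\ref{lem:moment}, \eqref{eq:apriori} and $\norm u\le e^L$,
\[
\Big|\int_0^Tu_i\phi\,ds\Big|\le Te^{\beta L/4}\big(2^{m+1}\norm y+1\big).
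\]

On the other hand, $(1-x^2)^L\ge e^{-\beta L/4}$ on $Z$, and $Z$ has measure at least $\eta/D$ in the variable $x$. P\'olya's inequality with $r:=\eta/(8D)<1$ shows that $|q|\ge r^m$ on at least half of $Z$. Since $u_i\phi$ does not change sign,
\[
\Big|\int_0^Tu_i\phi\,ds\Big|\ge\frac\eta{2L}\,e^{3\beta L/4}r^m .
\]
For large $L$, the two estimates give $(2/r)^m\ge e^{\beta L/4}$. The claim follows with $\gamma:=\min\{1,\beta/(4\log(2/r))\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:prevalent}(a), we may assume that $y$ is nondegenerate. Proposition~\ref{prop:upper} gives (i) and the upper bound in (iii). Proposition~\ref{prop:trans} gives (ii) and the final assertion. An interval $J$ with $|J|\ge2D/L$ contains at least $|J|L/(4D)$ disjoint open intervals of length $2D/L$. By Proposition~\ref{prop:lower} and (ii),
\[
\#(\calT_\alpha\cap J)\ge\frac\gamma{4D}|J|L^2-1\ge\frac\gamma{8D}|J|L^2
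\]
for large $L$.
\end{proof}

\subsection{Restrictions in the theorem}

The switching points need not be finite in number on all of $(0,T)$, so a neighborhood of $T$ has to be excluded from the count.

\begin{proposition}
Assume (A1) and (A2). There is a dense set of targets in $Y$ for which the conclusions of Theorem~\ref{thm:main} hold and $\calT_\alpha$ accumulates at $T$ for every $\alpha>0$.
\end{proposition}

\begin{proof}
For $t\in[0,T)$, let $g_{i,t}:=\kappa_{0,t,e_i}/\norm{\kappa_{0,t,e_i}}$. This is a unit vector supported in $[t,T]$, so $g_{i,t}\rightharpoonup0$ as $t\to T$. For either sign and any integer $m>1/T$, the set
\[
\big\{y\in Y:\pm\ip{g_{i,t}}y\le m\sqrt{T-t}\ \text{ for all }t\in(T-1/m,T)\big\}
\]
is closed. If it contained a ball of radius $r>0$ about $y$, then $r\pm\ip{g_{i,t}}y\le m\sqrt{T-t}$, which fails as $t\to T$. By Baire's theorem, there is a dense set of $y^\flat$ such that, for every $i$, the quotient $\ip{g_{i,t}}{y^\flat}/\sqrt{T-t}$ is unbounded above and below as $t\to T$.

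This property is preserved when an element of $L^\infty(0,T;H)$ is added to $y^\flat$. It therefore holds for $z=y^\flat+\xi-Su$, for every $\alpha$ and every realization of $\xi$. Hence each $p_i$ has zeros arbitrarily close to $T$. If $\calS_\alpha$ missed an interval $(t,T)$, one component of $p$ would be strictly dominant there and could not vanish. So $\calS_\alpha$ accumulates at $T$. Almost surely, $y^\flat+\xi$ satisfies the conclusions of Theorem~\ref{thm:main}, and $\norm\xi$ is arbitrarily small with positive probability. Part (ii) of that theorem completes the proof.
\end{proof}

\begin{remark}
An exceptional set of targets is also unavoidable. Let $N=2$ and $A=\Delta$, and suppose that a reflection exchanges $\omega_1$ and $\omega_2$ while preserving $\Omega$, $\omobs$ and $y$. Uniqueness of $z$ then gives $p_1=p_2$, so $\calS_\alpha=(0,T)$ for all $\alpha$.
\end{remark}

\begin{remark}
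Targets that are analytic on $[0,T]$ do not satisfy \eqref{eq:nondeg}, since integration by parts as in \eqref{eq:parts} bounds $\ip{\kappa_{n,0,v}}y$ by $C(y)^nn!$. The target in the experiments of \cite{CRKB} is of this kind. The theorem applies to arbitrarily small perturbations of it that are smooth in time, but makes no claim about that target itself.
\end{remark}

\section{Conclusion}

For self-adjoint parabolic equations with remote, linearly independent actuators and almost every target, the squared $\ell^1$ penalty yields controls with locally finitely many switches on $[0,T)$ for every weight $\alpha$. Away from the final time, their number grows at most like $\log^2(1/\alpha)$. For the heat equation under (A3), this order is attained on every fixed subinterval. Three questions remain open: whether the term $1/\eps$ is sharp, whether the lower bound holds without (A3), and how many switches occur when control and observation domains overlap.

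\begin{thebibliography}{99}\small

\bibitem{AZ} M.~Aigner and G.~M.~Ziegler, \emph{Proofs from THE BOOK}, Springer, chapter ``A theorem of P\'olya on polynomials''.

\bibitem{ARRV} G.~Alessandrini, L.~Rondi, E.~Rosset and S.~Vessella, The stability for the Cauchy problem for elliptic equations, \emph{Inverse Problems} 25 (2009), 123004.

\bibitem{BE} P.~Borwein and T.~Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}, Springer, 1995.

\bibitem{BGM} C.~Buchheim, A.~Gr\"utering and C.~Meyer, Parabolic optimal control problems with combinatorial switching constraints, Part I: Convex relaxations, arXiv:2203.07121.

\bibitem{CES} F.~W.~Chaves-Silva, S.~Ervedoza and D.~A.~Souza, Switching controls for analytic semigroups and applications to parabolic systems, arXiv:2008.01821.

\bibitem{Christof} C.~Christof, A bang-bang solution with infinitely many switching points for a parabolic boundary control problem with terminal observation, arXiv:2506.12768.

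\bibitem{CIK} C.~Clason, K.~Ito and K.~Kunisch, A convex analysis approach to optimal controls with switching structure for partial differential equations, \emph{ESAIM Control Optim. Calc. Var.} 22 (2016), 581--609.

\bibitem{CRK} C.~Clason, A.~Rund and K.~Kunisch, Nonconvex penalization of switching control of partial differential equations, \emph{Systems Control Lett.} 106 (2017), 1--8.

\bibitem{CRKB} C.~Clason, A.~Rund, K.~Kunisch and R.~C.~Barnard, A convex penalty for switching control of partial differential equations, \emph{Systems Control Lett.} 89 (2016), 66--73; arXiv:1702.07505.

\bibitem{DOM} O.~Dalin, A.~Ovseevich and M.~Margaliot, On the asymptotic switching density in time-optimal control of linear systems, arXiv:2609.07431.

\bibitem{Davies} E.~B.~Davies, \emph{Heat Kernels and Spectral Theory}, Cambridge University Press, 1989.

\bibitem{DW} A.~Dom\'inguez Corella and G.~Wachsmuth, Stability and genericity of bang-bang controls in affine problems, arXiv:2307.05418.

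\bibitem{EN} A.~Eremenko and D.~Novikov, Oscillation of Fourier integrals with a spectral gap, arXiv:math/0301060.

\bibitem{HSY} B.~R.~Hunt, T.~Sauer and J.~A.~Yorke, Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces, \emph{Bull. Amer. Math. Soc.} 27 (1992), 217--238.

\bibitem{LR} G.~Lebeau and L.~Robbiano, Contr\^ole exact de l'\'equation de la chaleur, \emph{Comm. Partial Differential Equations} 20 (1995), 335--356.

\bibitem{NSV} F.~Nazarov, M.~Sodin and A.~Volberg, Lower bounds for quasianalytic functions, I. How to control smooth functions?, arXiv:math/0208233.

\bibitem{QWY} S.~Qin, G.~Wang and H.~Yu, Switching properties of time optimal controls for systems of heat equations coupled by constant matrices, arXiv:2007.13948.

\bibitem{Ransford} T.~Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem{Sodin} S.~Sodin, On the number of zeros of functions in analytic quasianalytic classes, arXiv:1902.05016.

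\bibitem{Steinerberger} S.~Steinerberger, Quantitative projections in the Sturm oscillation theorem, arXiv:1804.05779.

\bibitem{TW} F.~Tr\"oltzsch and D.~Wachsmuth, On the switching behavior of sparse optimal controls for the one-dimensional heat equation, arXiv:1705.03191.

\bibitem{Yomdin} Y.~Yomdin, Remez-type inequality for smooth functions, arXiv:1306.3641.

\bibitem{Zajicek} L.~Zaj\'i\v cek, On the points of multiplicity of monotone operators, \emph{Comment. Math. Univ. Carolin.} 19 (1978), 179--189.

\bibitem{Zuazua} E.~Zuazua, Switching control, \emph{J. Eur. Math. Soc.} 13 (2011), 85--117.

\end{thebibliography}

\end{document}
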